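# The Price of Balance in MAX (c, 1−c)-CUT and MAX BISECTION

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper and lower bounds are presented for the problem of finding, in a weighted $n$-vertex graph, a cut with at least $cn$ vertices on each side that competes with the best cut having at least $an$ vertices on each side, where $c\le a\le\frac12$. Assuming the Unique Games Conjecture and NP ≠ RP, the best polynomial-time performance ratio for small $c$ falls short of the Goemans–Williamson constant by $c^{\Theta(1/(1-2a+c)^2)}$. The shortfall is thus (a) $c^{\Theta(1)}$ for MAX $(c,1-c)$-CUT, and (b) $c^{\Theta(1/c^2)}$ when the benchmark is the maximum bisection. The hardness proof rests on a quantitative rigidity property of hyperplane rounding.

## 1 Introduction

Frieze and Jerrum [8] showed that the semidefinite method of Goemans and Williamson [10] survives the addition of a balance constraint. Let $V=\{1,\ldots,n\}$, with $n$ even, carry non-negative edge weights, and let $w(S:\overline S)$ be the weight of the edges leaving $S$. For a fixed rational $0<c\le\frac12$, consider

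$$\begin{array}{lll}\text{MAX }(c,1-c)\text{-CUT:}&\text{maximise}&w(S:\overline S)\\&\text{subject to}&cn\le|S|\le(1-c)n.\end{array}$$

Call the feasible cuts *$c$-balanced*, and denote the optimum by $W_c$. The case $c=\frac12$ is MAX BISECTION, for which Frieze and Jerrum obtained the ratio 0·651. They also recorded Mahajan's observation that their algorithm extends to every $c$, giving 0·81 when $c=\frac13$. Without the constraint the ratio is $\alpha=0{\cdot}878567\ldots$, and by [12, 15] this cannot be beaten, for any $c$, if the Unique Games Conjecture holds and P ≠ NP. We ask how close to $\alpha$ one can come.

Galbiati and Maffioli [9] studied the problem for general $c$. For bisection, Raghavendra and Tan [17] reached 0·85 using a stronger relaxation. Austrin, Benabbas and Georgiou [2] reached 0·8776, and conjectured that every ratio below $\alpha$ is attainable. Padding with isolated vertices transfers these ratios to every $c$.

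In the other direction, Brakensiek, Huang, Potechin and Zwick [4] gave a computer-assisted integrality gap and dictatorship test of ratio 0·87853 for bisection. As they explain, these are not known to imply hardness. Austrin and Stanković [3] proved Unique Games hardness below $\alpha$ when $|S|$ is fixed at certain values away from $n/2$, but that result does not cover a constraint which allows bisections. We know of no published hardness result below $\alpha$ for any $c$.

We determine the shortfall from $\alpha$ up to a constant factor in the exponent, and we allow the benchmark to be better balanced than the output. Fix rationals $0<c\le a\le\frac12$, and put

$$t=1-2a+c,\qquad \Lambda=t^{-2}.$$

Note that $c\le t<1$. The lower bound concerns the promise problem

$$\begin{array}{lll}\text{GAP CUT}(a,c,\delta)\text{:}&\text{given}&\text{a weighted graph and }W>0,\\&\text{distinguish}&W_a\ge W\ \text{ from }\ W_c<(\alpha-\delta)W.\end{array}$$

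A *unique game* is a bipartite multigraph in which each edge $(i,j)$ carries a permutation $\sigma$ of $k$ labels. The edge is satisfied if $\mathrm{label}(i)=\sigma(\mathrm{label}(j))$. Khot's Unique Games Conjecture [11] states that for each $\zeta>0$ there is a $k$ for which it is NP-hard to distinguish games where a fraction $1-\zeta$ of the edges can be satisfied from games where at most a fraction $\zeta$ can. A proof has recently been announced [16]; we retain the statement as a hypothesis.

**Theorem 1** *Assume the Unique Games Conjecture. There is an absolute constant $A$ such that* GAP CUT$(a,c,c^{A\Lambda})$ *is NP-hard for all fixed rationals $0<c\le a\le\frac12$.*

Our second result shows that the exponent has the right order. It concerns a simple heuristic "BALANCE," built on the relaxation of [2, 17].

**Theorem 2** *For fixed rationals $0<c\le a\le\frac12$ with $c\le10^{-3}$,* BALANCE *runs in polynomial time and returns a $c$-balanced cut of expected weight at least $(\alpha-c^{\Lambda/1024})W_a$.*

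Let $\alpha(a,c)$ be the supremum of the ratios $\mathbf E(w(S:\overline S))/W_a$ that can be guaranteed by randomised polynomial-time algorithms returning $c$-balanced cuts. An algorithm with ratio above $\alpha-\delta$ solves GAP CUT$(a,c,\delta)$ by repetition, so we obtain:

**Corollary 3** *Assume the Unique Games Conjecture and* NP ≠ RP*. For $c\le10^{-3}$ and $c\le a\le\frac12$,*

$$\alpha(a,c)=\alpha-c^{\Theta(\Lambda)},$$

*with absolute implied constants. In particular $\alpha(c,c)=\alpha-c^{\Theta(1)}$ and $\alpha(\frac12,c)=\alpha-c^{\Theta(1/c^2)}$.*

Thus the loss in Mahajan's problem is polynomial in $c$. It remains polynomial against 0·49-balanced cuts. Against exact bisections it is exponentially small, but still positive, so under the same assumptions the conjecture of [2] fails even if the output may split the vertices 1 : 999.

The exponent has a simple origin. After conditioning as in [17], the balance of a random hyperplane cut is governed by a single normal variable $z$, the component of the normal vector along a distinguished direction. Balance can be lost once $|z|$ is of order $t^{-1}\sqrt{\ln(1/c)}$, which has probability $c^{\Theta(\Lambda)}$. The main contribution of this article is to show that this tail event cannot be designed away. A threshold rounding scheme within $\varepsilon$ of the ratio $\alpha$ must be within a fixed power of $\varepsilon$ of hyperplane rounding, in a sense strong enough to detect the tail of $z$.

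Mossel and Neeman [14], building on Feige and Schechtman [7], proved that near-optimal rounding schemes agree with hyperplane rounding on most of a high-dimensional sphere. We need to control the vectors that have a constant inner product with the distinguished direction, and these form an exponentially small part of that sphere.

## 2 GAP CUT

In this section we prove Theorem 1. The reduction follows Khot, Kindler, Mossel and O'Donnell [12], with biased long codes as in Austrin [1]. From [4] we take the idea of combining many biases at the critical correlation while giving most of them no vertex mass. We add edges between unrelated long codes, which prevent a cut from cancelling the imbalance of one code against that of another.

Let $K(\varrho)=\frac2\pi\arcsin\varrho$. The minimum $\alpha$ of $(1-K(\varrho))/(1-\varrho)$ is attained at $\varrho=-r$, where $r=0{\cdot}6891\ldots$. Put $\kappa=K(r)$ and $T(\varrho)=1-\alpha(1-\varrho)$. Then

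$$T(\varrho)=-\kappa+\alpha(\varrho+r),\qquad \alpha=K'(-r)=\frac{2}{\pi\sqrt{1-r^2}}.\tag{1}$$

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and let $\Psi=2\Phi-1$. For $x\in[-1,1]$ let $\chi_x(s)=\operatorname{sgn}(s+\Psi^{-1}(x))$, the threshold function with Gaussian mean $x$.

A *configuration* is a triple $e=(b,b',\varrho)$ with $|b|,|b'|<1$ for which

$$\tilde\varrho=\frac{\varrho-bb'}{\sqrt{(1-b^2)(1-b'^2)}}$$

lies in $(-1,1)$. Define $Q_e(x,x')=\mathbf E\,\chi_x(G)\chi_{x'}(G')$, where $G,G'$ are standard normal with correlation $\tilde\varrho$. This is 1-Lipschitz in each of $x$ and $x'$. By Plackett's identity, its derivative in $\tilde\varrho$ is four times the density of $(G,G')$ at the pair of thresholds. Its first two derivatives in $\tilde\varrho$ are therefore bounded, uniformly in $x,x'$, when $|\tilde\varrho|$ is bounded away from 1.

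Call $e$ *admissible* if $|b+b'|<1+\varrho$, $|b-b'|<1-\varrho$ and $\tilde\varrho<0$. In that case there is a distribution $D_e$ of full support on $\{-1,1\}^2$ whose coordinates have means $b,b'$ and whose product has mean $\varrho$. Admissibility is an open condition, and it holds throughout the compact set

$$\mathcal C=\bigl\{(b,b',\varrho):|b|,|b'|\le\tfrac18,\ |\varrho+r|\le\tfrac1{20}\bigr\}\ \cup\ \bigl\{(b,-rb,-r):|b|\le0{\cdot}9\bigr\}.$$

A *profile* is a Borel function $m:[-0{\cdot}9,0{\cdot}9]\to[-1,1]$. We abbreviate $Q_e(m(b),m(b'))$ to $Q_e(m)$. The profiles arising from hyperplane rounding are

$$H_z(b)=\Psi\Bigl(\frac{zb}{\sqrt{1-b^2}}\Bigr),\qquad z\in\mathbb R,$$

for which $\chi_{H_z(b)}(G)=\operatorname{sgn}(zb+\sqrt{1-b^2}\,G)$. Hence

$$\mathbf E\,Q_e(H_z)=K(\varrho)\quad\text{when $z$ is standard normal.}\tag{2}$$

Below, $C$ and $\gamma$ denote positive absolute constants that may change between occurrences. Constants implied by $O(\cdot)$ are also absolute.

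**Lemma 4** *Let $0<\varepsilon\le1$, and let $m$ be a random profile, taking finitely many values, such that*

$$\mathbf E\,Q_e(m)\le T(\varrho)+\varepsilon\quad\text{for all }e=(b,b',\varrho)\in\mathcal C.\tag{3}$$

*Then there is a real random variable $z=z(m)$ such that*

(i) $\int_{-0\cdot9}^{0\cdot9}\mathbf E|m(b)-H_z(b)|\,db=O(\varepsilon^\gamma)$;

(ii) $\mathbf E\,e^{-sz^2/2}=(1+s)^{-1/2}+O(\varepsilon^\gamma)$ *for* $1\le s\le2$;

(iii) $\mathbf E\,H_z(b)^2=K(b^2)+O(\varepsilon^\gamma)$ *for* $0{\cdot}8\le b\le0{\cdot}9$.

We first derive Theorem 1, leaving the proof of the lemma to the end of the section. Both arguments use the following form of the two-constants theorem [18, Section 4.3]. Let $\Omega\subset\mathbb C$ be an open disc or half-plane containing a closed segment $\Sigma$ and a compact set $\Sigma'$. There is $\vartheta=\vartheta(\Omega,\Sigma,\Sigma')\in(0,1)$ such that every bounded holomorphic $F$ on $\Omega$ satisfies

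$$\sup_{\Sigma'}|F|\le\bigl(\sup_\Omega|F|\bigr)^{1-\vartheta}\bigl(\sup_\Sigma|F|\bigr)^{\vartheta}.\tag{4}$$

We now distribute the vertex mass among the biases. Put $b_0=t/(8-2c)$ and $I=[b_0/2,\,3b_0/2]$, so that $I\subseteq[t/16,\,t/4]$. Let $\mu$ place mass $c/4$ at $-\frac12$ and spread the remaining mass uniformly over $I$. Then

$$\int b\,d\mu(b)=(1-2a)/8.\tag{5}$$

A *strategy* $\pi$ is a finitely supported distribution on profiles, and $\bar m$ denotes its mean profile. Call $\pi$ *balanced* if $|\int\bar m\,d\mu|\le1-c$. In that case

$$|\operatorname{avg}_I\bar m|\le\frac{1-3c/4}{1-c/4}\le1-\frac c2.\tag{6}$$

**Corollary 5** *Let $\varepsilon>0$, let $\pi$ be a random balanced strategy taking finitely many values, and let $m$ be drawn from $\pi$. Suppose that* (3) *holds and that*

$$\mathbf E\,\bar m(b)\bar m(-b)\le T(-b^2)+\varepsilon\quad\text{for }0{\cdot}8\le b\le0{\cdot}9.\tag{7}$$

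*Then $\varepsilon\ge c^{A_0\Lambda}$, where $A_0\ge1$ is an absolute constant.*

**Proof** We may assume $\varepsilon\le1$. Apply Lemma 4(i) and average over a short interval about $\sqrt r=0{\cdot}830\ldots$. This gives $\beta\in[0{\cdot}8,0{\cdot}9]$ with

$$\beta^2=r+O(\varepsilon^\gamma),\qquad \mathbf E|m(\pm\beta)-H_z(\pm\beta)|=O(\varepsilon^\gamma).$$

By (iii), $\mathbf E\,m(\pm\beta)^2=\kappa+O(\varepsilon^\gamma)$. By (7),

$$\mathbf E\,\bar m(\beta)^2+\mathbf E\,\bar m(-\beta)^2\ge-2\,\mathbf E\,\bar m(\beta)\bar m(-\beta)\ge2\kappa-O(\varepsilon^\gamma).$$

Since $\bar m=\mathbf E(m\mid\pi)$, subtraction gives $\mathbf E(m(\beta)-\bar m(\beta))^2=O(\varepsilon^\gamma)$. Let $m'$ be a second draw from the same $\pi$, conditionally independent of $m$, and let $z'=z(m')$. Then

$$\mathbf E|H_z(\beta)-H_{z'}(\beta)|=O(\varepsilon^\gamma).\tag{8}$$

Put $Z=16t^{-1}\sqrt{2\ln(8/c)}$. When $z'\ge Z$ we have $H_{z'}\ge1-c/8$ on $I$. So in all cases

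$$1-\operatorname{avg}_Im'\le c/8+2\cdot\mathbf 1_{\{z'<Z\}}+\operatorname{avg}_I|m'-H_{z'}|.$$

Multiply by the indicator of $\{z\ge Z+1\}$ and take expectations. Conditional independence, (6) and Lemma 4(i) give

$$\tfrac38c\,\Pr(z\ge Z+1)\le2\Pr(z\ge Z+1,\ z'<Z)+O(\varepsilon^\gamma/t).$$

Now $H_{Z+1}(\beta)-H_Z(\beta)\ge e^{-O(Z^2)}$ and $1/t\le1/c\le e^{Z^2}$. Using (8), and treating negative $z$ in the same way, we find

$$\Pr(|z|\ge Z+1)\le e^{O(Z^2)}\varepsilon^\gamma.\tag{9}$$

Consider the entire function

$$F(s)=(1+s)\Bigl(\mathbf E\bigl[e^{-sz^2/2}\,\mathbf 1_{\{|z|<Z+1\}}\bigr]\Bigr)^2-1.$$

Its modulus is at most $e^{O(Z^2)}$ on $|s|<3$. By (9) and Lemma 4(ii), it is at most $e^{O(Z^2)}\varepsilon^\gamma$ on $[1,2]$. But $F(-1)=-1$, so (4) yields $1\le e^{O(Z^2)}\varepsilon^\gamma$. Finally, $Z^2=O(\Lambda\ln(1/c))$. $\square$

Next we pass to a finite problem. Let $1/h$ be a large multiple of 10, and let $[x]$ be the multiple of $h$ nearest to $x$, with ties broken towards zero. Let $B$ be the set of multiples of $h$ in $[-0{\cdot}9,0{\cdot}9]$. A *grid strategy* is one whose profiles satisfy $m(b)=m([b])$. We use finitely many *tests* $e$, each having a correlation $\varrho_e$ and an *excess* $X_e(\pi)$.

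- A *local* test is $e=([b],[b'],[\varrho])$ with $(b,b',\varrho)\in\mathcal C$. Here $\varrho_e=[\varrho]$ and $X_e(\pi)=\mathbf E_{m\sim\pi}Q_e(m)-T(\varrho_e)$.
- A *global* test is specified by $b\in B\cap[0{\cdot}8,0{\cdot}9]$. Here $\varrho_e=-b^2$ and $X_e(\pi)=\bar m(b)\bar m(-b)-T(\varrho_e)$.

**Corollary 6** *There are a mesh $h$ with $c^{O(\Lambda)}\le h\le c/8$, for which all local tests are admissible, and a rational probability distribution $(p_e)$ on the tests, such that $\sum_ep_eX_e(\pi)\ge h/2$ for every balanced grid strategy $\pi$.*

**Proof** Take $h$ within a factor of two of $c^{A_0\Lambda}/C$, with $C$ large. Suppose that some convex combination of the excess vectors of balanced grid strategies had every coordinate at most $h$. Since $Q_e$ is Lipschitz in $e$ near $\mathcal C$, the corresponding random strategy would satisfy (3) and (7) with $\varepsilon=O(h)$, contrary to Corollary 5.

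The convex hull of the excess vectors is therefore disjoint from the orthant $\{x:x_e\le h\text{ for all }e\}$. A separating hyperplane has a non-negative normal, and so gives a distribution with $\sum_ep_eX_e(\pi)\ge h$ for all balanced grid strategies. The excesses are bounded, so a nearby rational distribution will do. $\square$

**Proof of Theorem 1** Take a unique game with $k$ labels and parameter $\zeta$, to be chosen later. A *random* left vertex $i$, or right vertex $j$, means the corresponding end of a uniformly random edge. Let $P_b$ be the product distribution on $\{-1,1\}^k$ whose coordinates have mean $b$.

We build a graph on the triples $(j,b,x)$, where $j$ is a right vertex, $b\in B$ and $x\in\{-1,1\}^k$. The weight of an edge is its probability in the following experiment. First choose a test $e$ with probability $p_e$.

- If $e=(b,b',\varrho)$ is local, choose a random $i$ and two independent edges $(i,j),(i,j')$ at $i$, with permutations $\sigma,\sigma'$. Draw $(x,y)$ from $D_e^{\otimes k}$, and join $(j,b,x\circ\sigma)$ to $(j',b',y\circ\sigma')$.
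- If $e$ is global with bias $b$, choose independently random $j,j'$, $x\sim P_b$ and $y\sim P_{-b}$. Join $(j,b,x)$ to $(j',-b,y)$.

Give $(j,b,x)$ the rational mass $\Pr(j)\,\mu\{u:[u]=b\}\,P_b(x)$. Choose $N$, of polynomial size, so that every mass is a multiple of $1/N$ and $hN$ is an integer exceeding the number of triples. Replace a triple of mass $\ell/N$ by $\max(\ell,1)$ copies, and let each end of an edge choose its copy uniformly and independently. Discard loops, which are never cut. Finally add $2hN$ or $2hN+1$ isolated vertices to make the total $n$ even. Then $n\le(1+4h)N$. Put

$$W_0=\sum_ep_e(1-\varrho_e)/2\in[\tfrac12,1].$$

Suppose that a labelling satisfies a fraction $1-\zeta$ of the edges of the game. Put every copy of $(j,b,x)$ on side $x_{\mathrm{label}(j)}$. This cut has weight at least $W_0-2\zeta$. By (5), its sides differ in size by at most $((1-2a)/8+2h)N$ before the isolated vertices are placed. Place those one at a time on the smaller side. The final difference is at most $(1-2a)n$, since it is even and cannot exceed 1 after once reaching 0. Thus $W_a\ge W_0-2\zeta$.

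Suppose instead that no labelling satisfies more than a fraction $\zeta$, and take any $c$-balanced cut. Let $f_{j,b}(x)\in[-1,1]$ be the average side of the copies of $(j,b,x)$. For a left vertex $i$ put

$$f_{i,b}(x)=\mathbf E_{(i,j)}\,f_{j,b}(x\circ\sigma),\qquad m_i(b)=\mathbf E_{x\sim P_b}\,f_{i,b}(x).$$

The law of $m_i$ for random $i$ defines a grid strategy $\pi$. The integral $\int\bar m\,d\mu$ is the average side of the $N$ copies of triples of positive mass. Its modulus is at most $(1-2c)(1+4h)+4h\le1-c$, so $\pi$ is balanced.

A global test is cut with probability exactly $\frac12(1-\bar m(b)\bar m(-b))$. A local test is cut with probability $\frac12(1-\mathbf E\,f_{i,b}(x)f_{i,b'}(y))$.

For the local tests we use Mossel's Gaussian bound [13, Theorem 1.14]. For admissible $e$ and any $\varepsilon'>0$ there is $\tau>0$, independent of $k$, such that functions $f,g:\{-1,1\}^k\to[-1,1]$ with all influences at most $\tau$ satisfy

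$$\mathbf E_{D_e^{\otimes k}}f(x)g(y)\ge Q_e(\mathbf Ef,\mathbf Eg)-\varepsilon'.$$

Here the influence of a coordinate is the expected variance over that coordinate.

Let $U$ be the operator that resamples each coordinate with probability $\iota$. In the biased Fourier bases, $\mathbf Ef(x)g(y)=\sum_S\tilde\varrho^{\,|S|}\hat f(S)\hat g(S)$. Replacing $f,g$ by $Uf,Ug$ changes this by at most $\sup_\ell|\tilde\varrho|^\ell(1-(1-\iota)^{2\ell})$. Choose $\iota$ so that this is at most $h/16$ for every local test, and then choose $\tau$ for $\varepsilon'=h/16$.

Call $i$ *bad* if some $Uf_{i,b}$ has a coordinate of influence above $\tau$, and label $i$ with that coordinate. By convexity, for at least a fraction $\tau/2$ of the edges $(i,j)$ the matching coordinate has influence at least $\tau/2$ on $Uf_{j,b}$. The influences of $Uf_{j,b}$ sum to at most $1/\iota$, so each $j$ has at most $2|B|/(\iota\tau)$ such coordinates in all. Labelling $j$ with a random one shows that

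$$\Pr(i\text{ is bad})\le\frac{4|B|\zeta}{\iota\tau^2},$$

which is at most $h/16$ for small $\zeta$.

Hence $\mathbf E\,f_{i,b}(x)f_{i,b'}(y)\ge\mathbf E_\pi Q_e(m)-h/4$ for each local test. By Corollary 6 the cut has weight at most

$$\sum_ep_e\frac{1-T(\varrho_e)-X_e(\pi)}2+\frac h8\le\alpha W_0-\frac h8.$$

For small $\zeta$ this is less than $(\alpha-h/16)(W_0-2\zeta)$. Since $c^\Lambda\le\frac12$, we have $h/16\ge c^{A\Lambda}$ for an absolute $A$. $\square$

It remains to prove Lemma 4. We need a stability inequality on a sphere of one fixed dimension, with no additive error. The estimate in [14, Theorem 1.11] has an error term depending on the dimension, and so does not suffice. Let $(u,v)$ be a uniformly random pair of unit vectors in $\mathbb R^d$ with $u\cdot v=-r$.

**Lemma 7** *There are $d\ge10$ and $C$ with the following property. If a Borel function $f$ from the unit sphere of $\mathbb R^d$ to $[-1,1]$ depends only on the projection onto a plane $\Pi$, then for some non-zero $y\in\Pi$*

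$$\bigl(\mathbf E|f(u)-\operatorname{sgn}(y\cdot u)|\bigr)^2\le C\bigl(\kappa+\mathbf Ef(u)f(v)\bigr).$$

We shall twice use an elementary fact. If $0\le Y\le2$ and $\Pr(|X|\le s)\le Ms$ for all $s>0$, then

$$(\mathbf EY)^2\le8M\,\mathbf E(Y|X|).\tag{10}$$

To see this, optimise $s$ in $\mathbf EY\le2Ms+\mathbf E(Y|X|)/s$.

**Proof of Lemma 7** We combine compactness with a spectral analysis of the second variation, a scheme used for example by Christ [5].

Take $\Pi$ to be the first coordinate plane, and put $p=\sqrt d\,(u_1,u_2)$ and $q=\sqrt d\,(v_1,v_2)$. Regard $f$ as a function of $p$, and rotate so that $\mathbf E(pf(p))$ lies on the non-negative first axis. Let $f_0(p)=\operatorname{sgn}p_1$ and $\xi=f_0-f$. Thus $|\xi|\le2$, and $\xi$ has the sign of $p_1$. Extend $f$ and $\xi$ by zero outside the disc $|p|\le\sqrt d$.

Given $u$, we have $q_1=-rp_1+\sqrt{(1-r^2)(1-p_1^2/d)}\,Y_d$, where $Y_d$ is $\sqrt d$ times a coordinate of a random unit vector in $\mathbb R^{d-1}$. The density of $Y_d$ tends to $\phi$ locally uniformly. Hence $\mathbf E(f_0(q)\mid u)=-f_0(p)\ell_d(p_1)$, where

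$$\ell_d(x)\ge\frac{\min(|x|,1)}C,\qquad \frac{\ell_d(x)}{|x|}\to\frac{2\phi(0)r}{\sqrt{1-r^2}}\quad(d\to\infty,\ x\to0).\tag{11}$$

Writing $L=\mathbf E\,|\xi(p)|\ell_d(p_1)$, we have

$$\kappa+\mathbf Ef(p)f(q)=2L+\mathbf E\,\xi(p)\xi(q).\tag{12}$$

*Bounds uniform in $d$.* The density $\phi_d$ of $p$ is proportional to $(1-|p|^2/d)_+^{(d-4)/2}$. Put $p'=(q+rp)/\sqrt{1-r^2}$ and $q'=(p+rq)/\sqrt{1-r^2}$. The matrix $M$ with columns $p/\sqrt d$ and $p'/\sqrt d$ is a $2\times2$ block of a random orthogonal matrix. So the joint density $J_d(p,q)$ is proportional to $\det(\mathrm{Id}-M^{\mathsf T}M)^{(d-5)/2}$ on $\|M\|<1$ [6, Chapter 7].

By dominated convergence the normalising constants converge. Thus $\phi_d$ tends to the standard Gaussian density, and $J_d$ to the density $J$ of two standard Gaussian vectors with correlation $-r$, both locally uniformly and in $L^1$.

Hadamard's inequality bounds the determinant by $(1-|p|^2/d)(1-|p'|^2/d)$. The pair $(q,q')$ is an orthogonal transform of $(p,p')$, so the same bound holds with $q,q'$. Take the geometric mean of the two bounds, and use $|p'|^2+|q'|^2\ge\frac{1-r}{1+r}(|p|^2+|q|^2)$. For $d\ge10$ this gives

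$$J_d(p,q)\le C\omega_d(p)\omega_d(q),\qquad \omega_d(p)=(1-|p|^2/d)_+^{(d-5)/4}e^{-|p|^2/50}.\tag{13}$$

Also $\phi_d(p)\le Ce^{-|p|^2/10}\omega_d(p)$.

On the circle $|p|=s$, apply (10) with $Y=|\xi|$, $X=\min(|p_1|,1)$ and constant $1+1/s$. Cauchy–Schwarz in $s$ and (11) then give, for $R\ge0$,

$$\Bigl(\int_{|p|>R}|\xi|\,\omega_d\Bigr)^2\le CL\int_{R<s<\sqrt d}(1+s)(1-s^2/d)^{-1/2}e^{-s^2/25}\,ds.\tag{14}$$

The last integral is bounded, and tends to zero as $R\to\infty$ uniformly in $d$. In particular $(\mathbf E|\xi|)^2\le CL$.

It therefore suffices to find a $d$ for which the quantity (12) is always at least $L/d$. Suppose that for every $d$ there is a counterexample $f_d$, with associated $\xi_d$ and $L_d$. Necessarily $0<L_d\le2$. We pass to subsequences as needed.

*Convergence to a half-plane.* Let $f$ be a weak-$*$ limit of the $f_d$. Then $\iint f(p)f(q)J(p,q)\le-\kappa$. The even part of $f$ contributes a non-negative amount to this integral, so the odd part has Gaussian noise stability at least $\kappa$ at correlation $+r$.

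Borell's inequality, with its equality case [14, Section 1.6], says that a $[-1,1]$-valued function of mean zero has stability at most $\kappa$, with equality only for the sign of a linear form. So the odd part is such a sign, and $|f|\le1$ forces the even part to vanish. Our choice of rotation gives $f=f_0$. Consequently $L_d\le\mathbf E|\xi_d|=\mathbf E(1-f_0f_d)\to0$.

*The second variation.* By (14), the signed measures $\nu_d=L_d^{-1/2}\xi_d\,dp$ are locally bounded, and have a vague limit $\nu$. The bounds (13) and (14) control the tails. We may therefore pass to the limit in (12), and in the identity $\mathbf E(p_2\xi_d(p))=0$, to obtain

$$\iint J\,d\nu\,d\nu\le-2,\qquad \int y\,\phi(x)\phi(y)\,d\nu(x,y)=0.\tag{15}$$

Fix $\tau>0$. On a compact set outside the strip $|x|\le\tau$, the mass of $|\nu_d|$ is at most a constant times $\sqrt{L_d}$, and so tends to zero. Inside the strip put $V_d(y)=\int_{-\tau}^\tau\xi_d(x,y)\,dx$. As $|\xi_d|\le2$ and $\xi_d$ has the sign of $x$,

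$$V_d(y)^2\le4\int_{-\tau}^\tau|x|\,|\xi_d(x,y)|\,dx.$$

By (11), for each fixed $R$,

$$L_d\ge(1-o(1))\,\frac{r}{4\pi\sqrt{1-r^2}}\int_{-R}^RV_d^2\,\phi,$$

where $o(1)$ refers to $d\to\infty$ followed by $\tau\to0$. Test $\nu_d$ against continuous functions of compact support and apply Cauchy–Schwarz. It follows that $\nu$ is carried by the line $x=0$, where it has a density $V(y)$ with

$$\int V^2\phi\le4\pi\sqrt{1-r^2}/r.$$

Let $\hat V_j$ be the normalised Hermite coefficients of $V$. The second part of (15) says that $\hat V_1=0$. Mehler's expansion now gives

$$\iint J\,d\nu\,d\nu=\frac1{2\pi\sqrt{1-r^2}}\sum_j(-r)^j\hat V_j^2\ge-\frac{r^3}{2\pi\sqrt{1-r^2}}\int V^2\phi\ge-2r^2,$$

contradicting the first part of (15). $\square$

**Proof of Lemma 4** Fix $d$ as in Lemma 7. There are four stages.

*Small biases.* For a fixed profile $m$ let

$$D(m)=\kappa+\mathbf E_{u,v}\,Q_{(u_1/8,\,v_1/8,\,-r)}(m).$$

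Let $g=(g_1,g')\in\mathbb R^d$ have independent centred normal coordinates, the first of variance $63/64$ and the others of variance 1. Put

$$F(b,y)=\chi_{m(b)}\bigl(y/\sqrt{1-b^2}\bigr),\qquad f_g(u)=F(u_1/8,\ g\cdot u).$$

For any unit vectors $u,u'$, the covariance of $g\cdot u$ and $g\cdot u'$ is $u\cdot u'-u_1u_1'/64$. Therefore

$$D(m)=\mathbf E_g\bigl(\kappa+\mathbf E_{u,v}f_g(u)f_g(v)\bigr).$$

By Lemma 7 the integrand is non-negative, so $D(m)\ge0$.

Put $\Delta=D(m)+\varepsilon$. We claim that some real $z=z(m)$ satisfies

$$\int_{-1/16}^{1/16}|m-H_z|\le C\Delta^{1/64}.\tag{16}$$

We may assume $\Delta$ is small enough that $R=(\frac12\ln(1/\Delta))^{1/2}\ge2$. The event $\{|g_1|\le1,\ R\le|g'|\le R+1\}$ has probability at least $e^{-R^2}/C$. It therefore contains a $g$ for which the integrand is at most $C\Delta^{1/2}$.

For this $g$, the pair $(u_1/8,\,g\cdot u)$ has density at least $1/(CR)$ on the rectangle $|b|\le\frac1{16}$, $|y|\le R/4$. Lemma 7 gives $\lambda,\lambda'$ such that the integral of $|F(b,y)-\operatorname{sgn}(\lambda b+\lambda'y)|$ over the rectangle is at most $CR\Delta^{1/4}$. After a slight perturbation, $\lambda'\ne0$.

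Now integrate in $y$ against the centred normal density of variance $1-b^2$. The two functions become $m(b)$ and $H_z(b)$, with $z=\lambda/|\lambda'|$. The range $|y|>R/4$ contributes at most $2e^{-R^2/32}=2\Delta^{1/64}$. This proves (16).

Return to random $m$, and write $\operatorname{err}(b)=\mathbf E|m(b)-H_z(b)|$. By (3), $\mathbf ED(m)\le\varepsilon$, so Jensen's inequality gives

$$\int_{-1/16}^{1/16}\operatorname{err}(b)\,db=O(\varepsilon^\gamma).\tag{17}$$

*The law of $z$.* Put $M(s)=\mathbf E\,e^{-sz^2/2}$ and $\theta=\arccos(-r)$. Fix $0<\sigma\le\frac1{16}$, and let $s=\sigma^2/(1-\sigma^2)$. For an angle $\psi$ define

$$b=\sigma\cos\psi,\qquad b'=\sigma\cos(\psi+\theta),\qquad q_\psi(\varrho)=\mathbf E\,Q_{(b,b',\varrho)}(H_z).$$

Let $u_\psi=(\cos\psi,\sin\psi)$ and $g=(z\sigma+\sqrt{1-\sigma^2}\,G_1,\ G_2)$, where $G_1,G_2$ are fresh independent standard normals. Comparing means and covariances given $z$ shows that

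$$q_\psi(-r)=\mathbf E\operatorname{sgn}(g\cdot u_\psi)\operatorname{sgn}(g\cdot u_{\psi+\theta}).$$

The average of this over $\psi$ is $1-2\theta/\pi=-\kappa$, whatever the law of $z$.

By Plackett's identity, $q_\psi'(-r)$ is four times the density of $(g\cdot u_\psi,\,g\cdot u_{\psi+\theta})$ at the origin. By (1),

$$q_\psi'(-r)=\frac{4M(s)}{2\pi\sqrt{1-\sigma^2}\,\sin\theta}=\alpha\sqrt{1+s}\,M(s).$$

On the other hand, (3) implies, for $|\tau|\le\frac1{20}$,

$$q_\psi(-r+\tau)\le-\kappa+\alpha\tau+\varepsilon+\operatorname{err}(b)+\operatorname{err}(b').$$

Expand in $\tau$ and average over $\psi$. With $E_\sigma=\varepsilon+\operatorname{avg}_\psi\operatorname{err}(\sigma\cos\psi)\le3$, this gives

$$\alpha\tau\bigl(\sqrt{1+s}\,M(s)-1\bigr)\le C\tau^2+2E_\sigma.$$

Choosing $\tau=\pm\sqrt{E_\sigma}/40$, we obtain $|M(s)-(1+s)^{-1/2}|\le C\sqrt{E_\sigma}$.

By (17) and a change from polar to Cartesian coordinates, $\int_0^{1/16}E_\sigma\,\sigma\,d\sigma=O(\varepsilon^\gamma)$. So $M(s)-(1+s)^{-1/2}$ has $L^1$ norm $O(\varepsilon^\gamma)$ on $[\frac1{510},\frac1{255}]$. It is Lipschitz there with an absolute constant, because $|M'(s)|\le1/s$, and hence is uniformly $O(\varepsilon^\gamma)$ there. It is also holomorphic and bounded by 2 on $\operatorname{Re}s>0$. By (4),

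$$M(s)=(1+s)^{-1/2}+O(\varepsilon^\gamma)\tag{18}$$

on any fixed compact subinterval of $(0,\infty)$, with constants depending on that interval. This proves (ii).

*The value of a configuration.* Let $e=(b,b',\varrho)$, with $|b|,|b'|$ bounded away from 0 and 1, and $|\tilde\varrho|$ bounded away from 1. Put

$$x=\frac b{\sqrt{1-b^2}},\qquad x'=\frac{b'}{\sqrt{1-b'^2}},\qquad\lambda=\frac{x'-\tilde\varrho x}{\sqrt{1-\tilde\varrho^2}}.$$

The derivative in $z$ of $Q_e(H_z)=\mathbf E\operatorname{sgn}(G+xz)\operatorname{sgn}(G'+x'z)$ is the sum of

$$2x\,\phi(xz)\Psi(\lambda z)=\frac2\pi\,x\lambda z\int_0^1e^{-(x^2+\lambda^2y^2)z^2/2}\,dy$$

and the same expression with $x,x'$ exchanged. Integrating in $z$, we see that $Q_e(H_z)$ is a constant plus an integral of $e^{-sz^2/2}$ against a signed measure in $s$. That measure has bounded variation, and is supported in a fixed compact subinterval of $(0,\infty)$.

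For standard normal $z$, equation (18) holds without error. Comparison with (2) therefore gives

$$\mathbf E\,Q_e(H_z)=K(\varrho)+O(\varepsilon^\gamma).\tag{19}$$

Taking $e=(b,b,b^2)$, for which $\tilde\varrho=0$, proves (iii).

*Large biases.* Let $\frac1{16}\le|b|\le0{\cdot}9$ and $e=(b,-rb,-r)$. For fixed $z$ put $X=zb+\sqrt{1-b^2}\,G$. The corresponding variable at bias $-rb$ can be written as $-rX+\sqrt{1-r^2}\,G_1$, with $G_1$ a standard normal independent of $G$. Therefore, for any $x\in[-1,1]$,

$$Q_e(x,H_z(-rb))-Q_e(H_z)=\mathbf E\Bigl[\bigl|\chi_x(G)-\operatorname{sgn}X\bigr|\,\Bigl|\Psi\Bigl(\frac{rX}{\sqrt{1-r^2}}\Bigr)\Bigr|\Bigr].$$

The density of $X$ is bounded uniformly in $z$, so by (10) the right-hand side is at least $(x-H_z(b))^2/C$. Set $x=m(b)$ and take expectations. Using (3), (19) and the Lipschitz property of $Q_e$, we obtain

$$\operatorname{err}(b)^2\le C\operatorname{err}(-rb)+O(\varepsilon^\gamma).$$

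On integrating, a bound of the form (17) extends to an interval $1/r$ times as long, within $[-0{\cdot}9,0{\cdot}9]$, at the cost of reducing $\gamma$. Since $r^{-8}/16>0{\cdot}9$, eight applications prove (i). $\square$

## 3 MAX (c, 1−c)-CUT

We now prove Theorem 2. Scale the weights to sum to 1. We may assume $n\ge1/c$, since smaller instances can be solved by enumeration. Put $\eta=1-2a$.

We use the following result of Austrin, Benabbas and Georgiou [2, Lemma 3.1], which refines the conditioning method of [17] and applies also to weighted graphs. For any fixed $\iota>0$, one can find in polynomial time unit vectors $v_0$ and

$$v_i=b_iv_0+\sqrt{1-b_i^2}\;y_i,$$

one $v_i$ for each vertex, where the $y_i$ are unit vectors orthogonal to $v_0$, such that

- $\frac12\sum_{i<j}w_{ij}(1-v_i\cdot v_j)$ is at least the weight of a maximum bisection, less $\iota$;
- $\sum_ib_i=0$;
- the average of $|y_i\cdot y_j|$ over all pairs is at most $\iota$.

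The heuristic applies plain hyperplane rounding to these vectors, followed by the greedy repair of Frieze and Jerrum.

**BALANCE**

Step 1. Add $n-2\lceil an\rceil$ isolated vertices, compute vectors as above, and delete the added vertices.

Step 2. Choose a standard Gaussian vector $g$, and let $S=\{i:g\cdot v_i\ge0\}$.

Step 3. If one side has more than $(1-c)n$ vertices, keep the $\lfloor(1-c)n\rfloor$ of them that send most weight across the cut, and move the rest.

The bisections of the padded graph restrict to exactly the $a$-balanced cuts of the original. So its maximum bisection has weight $W_a\ge\frac12$, and the cut in Step 2 has expected weight at least $(\alpha-2\iota)W_a$. Over the original vertices,

$$|\operatorname{avg}_ib_i|\le\eta,\qquad\operatorname{avg}_{i,j}|y_i\cdot y_j|\le4\iota.\tag{20}$$

Step 3 retains at least a fraction $\lfloor(1-c)n\rfloor/n\ge1-2c$ of the weight. For small $\iota$ the performance ratio is therefore at least $\alpha-3c\ge\alpha-c^{1/4}$. This proves the theorem when $\Lambda\le256$.

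Suppose now that $\Lambda>256$, so that $8t<\frac12$. We show that Step 3 is rarely needed. Put

$$z=g\cdot v_0,\qquad Z=\frac{\sqrt{\ln(1/c)}}{16t},\qquad\lambda=\frac{2c}{8t-\eta},$$

and note that $\lambda\le\frac14$ and $8t\lambda\le3c$. Condition on a value of $z$ with $|z|\le Z$; by symmetry we may take $z>0$. We claim that

$$\Pr(i\notin S\mid z)=\Phi\Bigl(-\frac{zb_i}{\sqrt{1-b_i^2}}\Bigr)\ge\lambda(8t-b_i).\tag{21}$$

If $b_i\le0$, the probability is at least $\frac12$ and the right-hand side is at most $\frac38$. If $b_i\ge8t$, the right-hand side is not positive. In the remaining case the probability is at least

$$\Phi(-16tZ)=\Phi\bigl(-\sqrt{\ln(1/c)}\bigr)\ge3c\ge8t\lambda,$$

where we use $c\le10^{-3}$ and $\Phi(-x)\ge x\phi(x)/(1+x^2)$.

Averaging (21) and using (20), the conditional expectation of $|\overline S|/n$ is at least $\lambda(8t-\eta)=2c$. Replacing $b_i$ by $-b_i$ gives the same bound for $|S|/n$.

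Indicator functions of two jointly normal variables have covariance at most the modulus of the correlation. So, by (20), the conditional variance of $|S|/n$ is at most $4\iota$. By Chebyshev's inequality, Step 3 alters the cut with probability at most

$$\Pr(|z|>Z)+4\iota/c^2\le c^{\Lambda/512}+4\iota/c^2.$$

When it does, the weight lost is at most $1\le2W_a$. For small enough $\iota$ the performance ratio is thus at least

$$\alpha-3c^{\Lambda/512}\ge\alpha-c^{\Lambda/1024},$$

and Theorem 2 follows. $\square$

The two theorems leave a constant factor undetermined in the exponent. The dimension in Lemma 7 comes from a compactness argument, so we have no numerical value for $A$, and hence no explicit hardness ratio at a particular value such as $c=\frac13$. It would be interesting to know whether $\ln(\alpha-\alpha(c,c))/\ln c$ has a limit as $c\to0$, and whether that limit exceeds the value 1 achieved by greedy repair.

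## References

[1] P. Austrin, Towards sharp inapproximability for any 2-CSP, *SIAM Journal on Computing* **39** (2010), pp. 2430–2463.

[2] P. Austrin, S. Benabbas and K. Georgiou, Better balance by being biased: a 0.8776-approximation for Max Bisection, *ACM Transactions on Algorithms* **13** (2016). Numbering as in arXiv:1205.0458.

[3] P. Austrin and A. Stanković, Global cardinality constraints make approximating some Max-2-CSPs harder, *Proceedings of APPROX/RANDOM*, 2019.

[4] J. Brakensiek, N. Huang, A. Potechin and U. Zwick, MAX BISECTION might be harder to approximate than MAX CUT, arXiv:2512.04951, 2025.

[5] M. Christ, A sharpened Riesz–Sobolev inequality, arXiv:1706.02007, 2017.

[6] M. L. Eaton, *Group Invariance Applications in Statistics*, Institute of Mathematical Statistics, 1989.

[7] U. Feige and G. Schechtman, On the optimality of the random hyperplane rounding technique for MAX CUT, *Random Structures and Algorithms* **20** (2002), pp. 403–440.

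[8] A. Frieze and M. Jerrum, Improved approximation algorithms for MAX k-CUT and MAX BISECTION, *Algorithmica* **18** (1997), pp. 67–81.

[9] G. Galbiati and F. Maffioli, Approximation algorithms for maximum cut with limited unbalance, *Theoretical Computer Science* **385** (2007), pp. 78–87.

[10] M. X. Goemans and D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *Journal of the ACM* **42** (1995), pp. 1115–1145.

[11] S. Khot, On the power of unique 2-prover 1-round games, *Proceedings of the 34th Annual ACM Symposium on Theory of Computing*, 2002, pp. 767–775.

[12] S. Khot, G. Kindler, E. Mossel and R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, *SIAM Journal on Computing* **37** (2007), pp. 319–357.

[13] E. Mossel, Gaussian bounds for noise correlation of functions, *Geometric and Functional Analysis* **19** (2010), pp. 1713–1756. Numbering as in arXiv:math/0703683.

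[14] E. Mossel and J. Neeman, Robust optimality of Gaussian noise stability, *Journal of the European Mathematical Society* **17** (2015), pp. 433–482. Numbering as in arXiv:1210.4126.

[15] E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, *Annals of Mathematics* **171** (2010), pp. 295–341.

[16] OpenAI, *The Unique Games Theorem*, preprint, github.com/openai/math, September 2026.

[17] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, *Proceedings of the 23rd Annual ACM-SIAM Symposium on Discrete Algorithms*, 2012, pp. 373–387.

[18] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
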